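# The Role of the Initial Estimate in Two-Step Density Modeling

Claude

*Autonomous unpublished manuscript*

*Abstract:* A two-step estimator takes an initial density $f$ and corrects it by a smooth warping. We study what the second step can achieve when $f$ is arbitrary. We work on the $d$-dimensional torus, with warpings in a Hölder ball of order $\beta+1$ and $n$ observations independent of $f$. For Hellinger loss and diffeomorphisms near the identity, we give explicit upper and lower bounds on the minimax risk for every $f$. They agree within a factor of order $\log n$ whenever $\sqrt f$ has some positive $\mathbb L^2$ smoothness, and they show that no Hellinger rate holds uniformly in $f$. For Wasserstein loss $W_p$, $1\le p<\infty$, we construct an estimator that attains

$$n^{-\frac{\beta+1}{2p\beta+d}}\vee n^{-\frac1{2p}}$$

uniformly in $f$, with an extra logarithmic factor when $d=2p$. No faster uniform rate is possible if $p=1$, $p\ge d/2$ or $p<d-3$, even for diffeomorphisms near the identity. This covers every $p$ unless $d\in\{3,4,5\}$. For sufficiently large Hölder balls, which contain non-injective maps, the lower bound holds for all $p$ and $d$.

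*Key words and phrases:* initial estimate; minimax rate; oracle inequality; snowflake curve; warped density; Wasserstein distance

## 1. Introduction

Many density estimators work by correcting a density that is already available, such as a parametric fit, a kernel estimate, or a model trained on other data. The appeal of this strategy is the freedom it leaves in the first step. Convergence theory usually gives up that freedom by assuming a fixed and regular starting density. This article asks what can be guaranteed without that assumption.

### 1.1 Two-Step Approaches and Their Rates

The classical correction is multiplicative; see, for example, Hjort and Glad (1995). Dasgupta, Pati and Srivastava (2017) instead let a diffeomorphism act on a univariate initial estimate, which removes the need for a normalizing constant. For a positive Lipschitz initial estimate they state the Hellinger rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$, and remark that the initial estimate affects only the constants. Wang and Marzouk (2022) obtain Hellinger rates for multivariate transport estimators with a regular reference density.

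The same model appears in generative modeling, where the loss is usually a Wasserstein distance. For $\beta$-smooth densities bounded away from zero and $d\ge3$, Niles-Weed and Berthet (2022) obtain the rate $n^{-(\beta+1)/(2\beta+d)}$ in every $W_p$. Improving on Chae (2022), Stéphanovitch, Aamari and Levrard (2024) reach that rate in $W_1$, up to logarithms, for all $(\beta+1)$-smooth images of the uniform distribution. With no model, the empirical measure attains $n^{-1/d}\vee n^{-1/(2p)}$ for $d\neq 2p$ (Fournier and Guillin, 2015).

### 1.2 Warping an Arbitrary Initial Estimate

We keep the warping smooth and let the initial density be anything. The answer has two parts.

1. **Hellinger loss.** The risk is governed by a local resolution, which can be read off from the square root of the initial density (Theorem 1). The usual rate survives uniformly over square roots of $\mathbb L^2$ smoothness $\alpha$ exactly when $\alpha\ge\beta/(\beta+1)$. Without such a condition there is no uniform rate (Corollary 1).

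2. **Wasserstein loss.** Here a uniform rate exists, and identifying it is our main result (Theorems 2 and 3). For $d>2p$, the familiar denominator $2\beta+d$ becomes $2p\beta+d$. For diffeomorphisms this exponent is optimal if $p=1$ or $p<d-3$, and hence throughout the range $d>2p$ when $d\geq6$.

Two constructions drive the second part. The first is a rule that selects among $N$ distributions with excess $W_p^p$ risk of order $(\log N)^{1/2-p/d}n^{-1/2}$ when $d>2p$. The second is a smooth flow that carries mass along a snowflake curve. It produces changes that are expensive to undo by transport but nearly invisible in a sample.

Section 2 sets up the model and the selection rule. Section 3 states the convergence rates. Their proofs are in Section 4 (Supplementary Materials).

## 2. Proposed Framework

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$ and open balls $B(x,r)$. Fix $\beta>0$ and put $s=\beta+1$ and $m=\lceil s\rceil-1$. For $u:\mathbb T^d\to\mathbb R^d$, let $\|u\|_s$ be the largest of the suprema of the operator norms $|D^ju|$, $0\le j\le m$, and the Hölder constant of order $s-m$ of $D^mu$. The warpings are

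$$\Gamma_R=\{\gamma=\mathrm{id}+u:\ \|u\|_s\le R\}.$$

We identify a density with its distribution, and write $\gamma_\#\mu$ for the law of $\gamma(Z)$ when $Z\sim\mu$. If $R\le1/2$, each $\gamma\in\Gamma_R$ is a diffeomorphism with a 2-Lipschitz inverse, and

$$\gamma_\#f=(f\circ\gamma^{-1})\det D\gamma^{-1}.$$

This is the action used by Dasgupta, Pati and Srivastava, applied to $\gamma^{-1}$.

We use the losses

$$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad W_p^p(P,Q)=\inf E|X-Y|^p,$$

where $1\le p<\infty$ and the infimum is over couplings of $P$ and $Q$. Given $n\ge2$ independent observations from $\gamma_\#f$, the minimax risks of the second step are

$$\mathcal H_n(f)=\inf_{\hat P}\sup_{\gamma\in\Gamma_R}E\,h^2(\hat P,\gamma_\#f),\qquad
\mathcal W_{n,p}(f)=\inf_{\hat P}\sup_{\gamma\in\Gamma_R}E\,W_p(\hat P,\gamma_\#f).$$

Estimators may use $f$, $\beta$, $R$ and $p$. An initial estimate computed from an independent sample is handled by conditioning on it. Unless stated otherwise, the positive constants $c,C$ depend only on $d,\beta,R,p$. In particular, they never depend on $f$ or $n$.

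### 2.1 The Resolution of an Initial Estimate

Put $q=\sqrt f$ and $r_0=1/16$, and define

$$\Omega(x,r)=r^{2\beta}\int_{B(x,r)}f+\sup_{|t|\le r^{s}}\int_{B(x,r)}|q(y+t)-q(y)|^2\,dy,$$

$$\ell_n(x)=\sup\{r\le r_0:\ \Omega(x,r)\le1/n\}.$$

A warping localized at scale $r$ can change volumes by a fraction of order $r^\beta$ and move points by a distance of order $r^s$. The two terms of $\Omega$ measure these effects. Thus $\ell_n(x)$ is the smallest scale at which the sample can detect a warping near $x$.

Translation is continuous in $\mathbb L^2$. Hence $\Omega(x,r)$ is continuous in $r$ and tends to zero uniformly in $x$ as $r\to0$. It is also nondecreasing in $r$, and $\Omega(x',r-|x-x'|)\le\Omega(x,r)$ for $r>|x-x'|$. It follows that $\ell_n$ is positive and 1-Lipschitz, and that

$$\Omega(x,\ell_n(x))\le 1/n,\quad\text{with equality if }\ell_n(x)<r_0. \tag{2.1}$$

### 2.2 Selecting a Warping in Wasserstein Distance

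Let $Q_1,\dots,Q_N$ be fixed distributions on $\mathbb T^d$. Later they will be warpings of the initial estimate. We use one test function for each pair of candidates, as do Yatracos (1985) for total variation and Chae (2022) for $W_1$. The additional step is to modify each transport potential so that it oscillates by only $O(r^p)$ on cubes of side $r$.

Let $\mathcal D_l$ be the partition into dyadic cubes of side $2^{-l}$. Fix an integer $J\ge0$ and put $\Lambda=2^{p-1}$. By Kantorovich duality (Villani, 2009, Theorem 5.10), each ordered pair $(i,j)$ has a continuous function $\psi=\psi_{ij}$ such that

$$W_p^p(Q_i,Q_j)=\int\phi^{(0)}dQ_i+\int\psi\,dQ_j,\qquad\text{where }\ \phi^{(k)}(x)=\min_y\{\Lambda^k|x-y|^p-\psi(y)\}.$$

On each $D\in\mathcal D_J$, define

$$\varphi_{ij}=\max\Big\{\phi^{(1)},\ \inf_D\phi^{(2)}\Big\}.$$

For a distribution $\nu$, put $S_{ij}(\nu)=\int\varphi_{ij}\,d\nu+\int\psi_{ij}\,dQ_j$. With $P_n$ the empirical measure, select

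$$\hat\jmath=\operatorname*{argmin}_j\ \max_i S_{ij}(P_n),$$

breaking ties by the smallest index.

**Proposition 1.** *For $n$ independent observations from any distribution $P$ on $\mathbb T^d$,*

$$E\,W_p^p(Q_{\hat\jmath},P)\le C\Big\{\min_iW_p^p(Q_i,P)+\frac{2^{-Jp}\sqrt{\log(2N)}}{\sqrt n}+\frac1{\sqrt n}\sum_{l=0}^J2^{l(d/2-p)}\Big\},$$

*where $C$ depends only on $d$ and $p$.*

**Proof:** The inequality $|x-y|^p\le\Lambda|x'-y|^p+\Lambda|x-x'|^p$ gives

$$\phi^{(k)}(x)\le\phi^{(k+1)}(x')+\Lambda^{k+1}|x-x'|^p. \tag{2.2}$$

By construction, $\phi^{(1)}\le\varphi_{ij}\le\phi^{(2)}$. By (2.2) with $k=1$, the values of $\varphi_{ij}$ on any $D\in\mathcal D_J$ lie in an interval of length $\Lambda^2(\sqrt d\,2^{-J})^p$.

Integrate (2.2) with $k=0$ against an optimal coupling of $Q_i$ and $\nu$. Also integrate $\phi^{(2)}(x)+\psi(y)\le\Lambda^2|x-y|^p$ against an optimal coupling of $\nu$ and $Q_j$. This gives, for every $\nu$,

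$$W_p^p(Q_i,Q_j)-\Lambda W_p^p(\nu,Q_i)\le S_{ij}(\nu)\le\Lambda^2W_p^p(\nu,Q_j). \tag{2.3}$$

Now compare $P_n$ with the random distribution

$$P^*=\sum_{D\in\mathcal D_J,\ P(D)>0}P_n(D)\,P(\cdot\mid D),$$

and let $\Delta=\max_{i,j}|S_{ij}(P_n)-S_{ij}(P^*)|$. Conditionally on the cubes containing them, the observations are independent, and $\int\varphi_{ij}\,dP_n$ has mean $\int\varphi_{ij}\,dP^*$. Hoeffding's inequality and the oscillation bound therefore give

$$E\Delta\le C2^{-Jp}\sqrt{\log(2N)/n}.$$

By (2.3) and the definition of $\hat\jmath$, every $i$ satisfies

$$
\begin{aligned}
W_p^p(Q_i,Q_{\hat\jmath})&\le\max_{i'}S_{i'i}(P^*)+2\Delta+\Lambda W_p^p(P^*,Q_i)\\
&\le(\Lambda+\Lambda^2)W_p^p(P^*,Q_i)+2\Delta.
\end{aligned}
\tag{2.4}
$$

Finally, use the dyadic transport inequality (Fournier and Guillin, 2015; Weed and Bach, 2019, Proposition 1):

$$W_p^p(P^*,P)\le C\sum_{l\ge1}2^{-lp}\sum_{D\in\mathcal D_l}|P^*(D)-P(D)|.$$

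For $l\le J$, the inner sum has expectation at most $2^{ld/2}n^{-1/2}$ by Cauchy–Schwarz. For $l>J$, it equals its value at level $J$, because $P^*$ and $P$ are proportional on each cube of $\mathcal D_J$. Hence

$$E\,W_p^p(P^*,P)\le Cn^{-1/2}\sum_{l=0}^J2^{l(d/2-p)}.$$

The result follows from (2.4) and the triangle inequality. $\Box$

## 3. Minimax Analysis and Convergence Rate Bounds

### 3.1 Hellinger Rates

The Hellinger risk lies between the weak and the strong $\mathbb L^1$ norms of $\ell_n^{-d}/n$.

**Theorem 1.** *Let $0<R\le1/2$. For every density $f$ on $\mathbb T^d$,*

$$\frac cn\,\sup_{r>0}\,r^{-d}\,\mathrm{vol}\{\ell_n\le r\}\ \le\ \mathcal H_n(f)\ \le\ \frac Cn\int\ell_n(x)^{-d}\,dx. \tag{3.1}$$

*The ratio of the two bounds is at most $C\log(1/\min\ell_n)$.*

For $0\le\alpha\le1$ and $A>0$, let $\mathscr F_\alpha(A)$ consist of the densities whose square roots satisfy $\|q(\cdot+t)-q\|_2\le A|t|^\alpha$ for all $t\neq0$.

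**Corollary 1.** *Let $0<R\le1/2$ and $\beta_\alpha=\min\{\beta,\alpha(\beta+1)\}$. With constants that also depend on $\alpha$ and $A$,*

$$\sup_{f\in\mathscr F_\alpha(A)}\mathcal H_n(f)\asymp n^{-2\beta_\alpha/(2\beta_\alpha+d)}.$$

*The lower bound is attained by analytic densities with values in $[1/6,3]$. If $\alpha>0$, the two sides of (3.1) differ by a factor of at most $C\log n$ for every $f\in\mathscr F_\alpha(A)$.*

The case $\alpha=1$ confirms the usual rate for a fixed positive Lipschitz initial estimate. The case $\alpha=0$ shows that its constants cannot be made uniform, even among smooth densities with common upper and lower bounds. The product $\alpha(\beta+1)$ is familiar from the estimation of composite functions (Baraud and Birgé, 2014).

Theorem 1 also covers unknown supports. Let $d\ge2$ and let $f$ be uniform on a ball $B_0$ of radius $1/4$. For $r\le r_0$, the first term of $\Omega(x,r)$ is $O(r^{2\beta+d})$, and has that order on $B_0$. The second is $O(r^{\beta+d})$, has that order within $r/2$ of $\partial B_0$, and vanishes beyond distance $2r$. Both sides of (3.1) therefore have order

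$$n^{-2\beta/(2\beta+d)}+n^{-(\beta+1)/(\beta+d)}.$$

The second term is the boundary estimation rate of Korostelev and Tsybakov (1993).

### 3.2 Wasserstein Rates

Define

$$\epsilon_n=n^{-\frac{\beta+1}{2p\beta+d}}\vee n^{-\frac1{2p}}.$$

The first term is the larger one exactly when $d>2p$. Put $\lambda_n=(\log n)^{1/p}$ if $d=2p$, and $\lambda_n=1$ otherwise.

**Theorem 2.** *Let $R>0$. For every initial distribution $\mu$ on $\mathbb T^d$, there is an estimator $\hat\gamma\in\Gamma_R$ such that, for $n$ independent observations from any distribution $P$ on $\mathbb T^d$,*

$$E\,W_p(\hat\gamma_\#\mu,P)\le C\Big\{\inf_{\gamma\in\Gamma_R}W_p(\gamma_\#\mu,P)+\lambda_n\epsilon_n\Big\}.$$

Neither $\mu$ nor $P$ needs a density, and the model need not be correct.

**Theorem 3.** *There is a constant $R_0=R_0(d,\beta,p)$ with the following property. Suppose that either*

*(a) $R>0$, and $p=1$, $p\ge d/2$ or $p<d-3$; or*

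*(b) $R\ge R_0$.*

*Then for every $n$ there is a strictly positive $C^\infty$ density $f_n$ with $\mathcal W_{n,p}(f_n)\ge c\,\epsilon_n$. In case (a), the bound holds even if the warping is known to be a diffeomorphism.*

Under (a) or (b), the two theorems give

$$\sup_f\mathcal W_{n,p}(f)\asymp\epsilon_n\qquad(d\ne2p).$$

For comparison, take $d\ge3$, $R\le1/2$ and a uniform initial density. Its warpings are $\beta$-smooth and bounded below, so the rate $n^{-(\beta+1)/(2\beta+d)}$ of Niles-Weed and Berthet (2022) applies for every $p$. In $W_1$, no initial estimate does worse. In $W_2$ with $d\ge6$, the worst ones give exactly $n^{-(\beta+1)/(4\beta+d)}$. This is slower by a power of $n$, but still faster than the model-free rate $n^{-1/d}$.

The results have the following limits.

- The densities $f_n$ vary with $n$, as initial estimates do, and have no common positive lower bound.
- The estimators search finite nets and are not claimed to be computationally efficient.
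- A logarithmic gap remains at $d=2p$.
- For small $R$, Theorem 3 leaves open the ranges $1<p<3/2$ in dimension 3, $1<p<2$ in dimension 4, and $2\le p<5/2$ in dimension 5. For $(d,p)=(5,2)$, the exponent is nevertheless optimal, since $W_2\ge W_{p'}$ for every $p'<2$.

## SUPPLEMENTARY MATERIALS

## 4. Theoretical Results

### 4.1 Preliminary Lemmas

We use the following scaling fact repeatedly. Let $v_j$ be smooth maps supported in $B(0,3)\subset\mathbb R^d$, with derivatives of orders $0,\dots,m+1$ bounded by $a$. If $r\le r_0$ and the summands below have disjoint supports, then

$$\Big\|\sum_jr^sv_j\big((\cdot-x_j)/r\big)\Big\|_s\le2a. \tag{4.1}$$

Indeed, the $k$th derivative of the sum is bounded by $ar^{s-k}$. The cases $k=m$ and $k=m+1$ give the Hölder bound at distances above and below $r$, respectively.

Write $H(\omega,\omega')$ for Hamming distance on $\{0,1\}^M$.

**Lemma 1.** *Let $\rho$ be a metric on distributions and let $p\geq1$. Suppose that $h^2(P_\omega,P_{\omega'})\le1/(4n)$ whenever $H(\omega,\omega')=1$, and that*

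$$\rho^p(P_\omega,P_{\omega'})\ge\delta^pH(\omega,\omega')/M\quad\text{for all }\omega,\omega'.$$

*Then every estimator satisfies $\max_\omega E_\omega\,\rho(\hat P,P_\omega)\ge\delta/8$.*

**Proof:** Neighboring product laws have total variation distance at most $\sqrt n\,h\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\omega E_\omega H(\hat\omega,\omega)\ge M/4$ for every $\hat\omega$. Choose $P_{\hat\omega}$ nearest to $\hat P$. Then

$$2\rho(\hat P,P_\omega)\ge\delta\{H(\hat\omega,\omega)/M\}^{1/p}\ge\delta H(\hat\omega,\omega)/M.\qquad\Box$$

The next lemma applies the coding argument of Kolmogorov and Tikhomirov (1959) to an adaptive partition, in the spirit of Birman and Solomyak (1967).

**Lemma 2.** *Let $R>0$ and let $\ell:\mathbb T^d\to(0,1]$ be 1-Lipschitz. Then $\Gamma_R$ can be split into at most $\exp(C\int\ell^{-d})$ classes such that any $\mathrm{id}+u$ and $\mathrm{id}+u'$ in one class satisfy, pointwise,*

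$$|u-u'|\le\ell^s,\qquad|Du-Du'|\le\ell^\beta.$$

**Proof:** Fix a small $\kappa>0$. Let $\mathcal T$ consist of the dyadic cubes $D$ whose side $\rho_D$ is at least $\kappa\inf_D\ell$. It contains the unit cube and is closed under taking parents. On $D\in\mathcal T$ we have $\ell\le C_\kappa\rho_D$, where $C_\kappa=\kappa^{-1}+\sqrt d$. Thus

$$\#\mathcal T\le\sum_{l\ge0}2^{ld}\,\mathrm{vol}\{\ell\le C_\kappa2^{-l}\}\le 2C_\kappa^d\int\ell^{-d}.$$

At the center of each $D\in\mathcal T$, record the integer parts of the entries of $\rho_D^{k-s}D^ku$ for $0\le k\le m$. By Taylor's theorem, two maps with the same record at $D$ satisfy

$$|D^k(u-u')|\le C\rho_D^{s-k}\quad\text{on }D,\qquad 0\le k\le m,$$

with $C$ independent of $\kappa$. In particular, a parent's record leaves boundedly many possibilities for each child's record. The root also has boundedly many. So there are at most $C^{\#\mathcal T}$ complete records, and these define the classes.

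Every $x$ lies in a cube of $\mathcal T$ with $\kappa\ell(x)\le\rho_D<2\kappa\ell(x)$. Taking $\kappa$ small gives the asserted inequalities. $\Box$

For $0<\tau\le1/4$, let $\Theta_\tau(x)$ be the average of $|q(x+t)-q(x)|^2$ over $|t|\le\tau$.

**Lemma 3.** *Let $\phi$ be a diffeomorphism with $\det D\phi\ge3^{-d}$, and suppose that $|\phi(x)-x|\le\tau/2$ on a measurable set $U$. Then*

$$\int_U|q\circ\phi-q|^2\le C\int_{U\cup\phi(U)}\Theta_\tau.$$

**Proof:** For $x\in U$, average the inequality

$$|q(\phi(x))-q(x)|^2\le2|q(\phi(x))-q(y)|^2+2|q(y)-q(x)|^2$$

over $y\in B(x,\tau/2)$. This ball lies in both $B(x,\tau)$ and $B(\phi(x),\tau)$, so the average is at most $2^{d+1}\{\Theta_\tau(\phi(x))+\Theta_\tau(x)\}$. Integrate over $U$ and change variables. $\Box$

### 4.2 Proof of Theorem 1

Hellinger distance is invariant under diffeomorphisms. Hence, with $\phi=\gamma^{-1}\circ\gamma'$,

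$$h(\gamma_\#f,\gamma'_\#f)=\big\|(q\circ\phi)\sqrt{\det D\phi}-q\big\|_2. \tag{4.2}$$

**Upper bound.** Put $I=\int\ell_n^{-d}\ge1$. Vitali's covering lemma gives points $x_i$, with $r_i=\ell_n(x_i)$, such that the balls $B_i=B(x_i,r_i/4)$ cover $\mathbb T^d$ and the balls $B(x_i,r_i/20)$ are disjoint. On $B_i$ we have $\ell_n\le5r_i/4$. Each of the disjoint balls thus contributes at least $c$ to $I$, so there are at most $CI$ of them.

Apply Lemma 2 with $\ell=\ell_n/5$, and take $\gamma,\gamma'$ in one class. On $B_i$,

$$|\phi(x)-x|\le2|\gamma'(x)-\gamma(x)|\le r_i^s/2.$$

In particular, $\phi(B_i)\subset B(x_i,r_i)$. The matrix $D\phi(x)=D\gamma(\phi(x))^{-1}D\gamma'(x)$ has singular values in $[1/3,3]$. Since $D\gamma$ is Hölder of order $\min(1,\beta)$,

$$|\det D\phi-1|\le C\big(r_i^\beta+r_i^{s\min(1,\beta)}\big)\le Cr_i^\beta\quad\text{on }B_i.$$

Lemma 3 with $\tau=r_i^s$, followed by (2.1), gives

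$$\int_{B_i}\big|(q\circ\phi)\sqrt{\det D\phi}-q\big|^2\le C\,\Omega(x_i,r_i)\le C/n.$$

By (4.2), each class has squared Hellinger diameter at most $CI/n$. There are $N\le e^{CI}$ classes.

For any $N$ fixed distributions $Q_i$, the Le Cam–Birgé testing estimator (Birgé, 2006) satisfies, for all $P$,

$$E\,h^2(\hat P,P)\le C\Big\{\min_ih^2(Q_i,P)+\frac{1+\log N}{n}\Big\}.$$

Apply this to one representative of each class.

**Lower bound.** Fix $x$ and $r\le r_0$. Let $\chi$ be smooth, equal to 1 on $B(0,2)$ and supported in $B(0,3)$. Let $\mathcal V$ consist of the maps

$$u(y)=r^sv\big((y-x)/r\big),\qquad v(z)=(t+\lambda z)\chi(z),\qquad|t|\le\kappa,\quad0\le\lambda\le\kappa.$$

Choose $1/\kappa$ to be a large fixed integer. By (4.1), sums of such maps with disjoint supports have norm at most $R$. Put $Z=\sup_{u\in\mathcal V}h(f,(\mathrm{id}+u)_\#f)$. We claim that

$$\Omega(x,r)\le CZ^2. \tag{4.3}$$

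Taking $\lambda=0$ and using (4.2) gives

$$\|q(\cdot+t)-q\|_{\mathbb L^2(B(x,2r))}\le Z\qquad(|t|\le\kappa r^s). \tag{4.4}$$

Splitting a translation of length at most $r^s$ into $1/\kappa$ equal steps bounds the second term of $\Omega(x,r)$ by $Z^2/\kappa^2$.

For the first term, take $t=0$ and $\lambda=\kappa/2$. On $B=B(x,r)$, the map $\phi=\mathrm{id}+u$ moves points by at most $\kappa r^s/2$, and $\sqrt{\det D\phi}$ is the constant $j=(1+\lambda r^\beta)^{d/2}$. Lemma 3 and (4.4) give $\|q\circ\phi-q\|_{\mathbb L^2(B)}\le CZ$. Since

$$(j-1)q=(j\,q\circ\phi-q)-j\,(q\circ\phi-q)$$

and $j-1\ge cr^\beta$, we obtain $r^\beta\|q\|_{\mathbb L^2(B)}\le CZ$. This proves (4.3).

Now suppose that $x_1,\dots,x_M$ are $7r$-separated and that $\Omega(x_i,r)\ge c_0/n$ for a fixed $c_0>0$. The quantity $h(f,(\mathrm{id}+au)_\#f)$ is continuous in $a\in[0,1]$, as one sees from (4.2) by approximating $q$ with continuous functions. By (4.3), we can therefore choose $u_i$ of the above form, centered at $x_i$, with

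$$h^2(f,(\mathrm{id}+u_i)_\#f)=c_1/n$$

for a fixed $0<c_1\le1/4$. Each $\mathrm{id}+u_i$ preserves $B(x_i,3r)$ and is the identity outside it. So the laws $P_\omega=(\mathrm{id}+\sum_i\omega_iu_i)_\#f$ satisfy

$$h^2(P_\omega,P_{\omega'})=c_1H(\omega,\omega')/n.$$

Lemma 1, with $\rho=h$ and exponent 2, yields $\mathcal H_n(f)\ge cM/n$.

If $r<r_0$, take a maximal $7r$-separated subset of $\{\ell_n\le r\}$. It has at least $cr^{-d}\,\mathrm{vol}\{\ell_n\le r\}$ points, and (2.1) gives $\Omega(x_i,r)\ge1/n$. For $r\ge r_0$, it suffices to prove $\mathcal H_n(f)\ge c/n$. This follows with $M=1$, using a ball of radius $r_0$ whose mass is at least its volume.

Finally, splitting the range of $\ell_n$ into dyadic intervals bounds the ratio of the two sides of (3.1). $\Box$

### 4.3 Proof of Corollary 1

The upper bound is trivial for $\alpha=0$, so let $\alpha>0$. We have $\Omega(x,r)\le Cr^{2\beta_\alpha}$ and hence $\min\ell_n\ge cn^{-1/(2\beta_\alpha)}$. This proves the last assertion.

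Lemma 3, applied to translations, gives

$$\Omega(x,r)\le r^{2\beta}\int_{B(x,r)}f+C\int_{B(x,2r)}\Theta_{2r^s}.$$

Thus $\int\Omega(x,r)\,dx\le Cr^{d+2\beta_\alpha}$. By (2.1) and Markov's inequality,

$$\mathrm{vol}\{\ell_n\le r\}\le\min\{1,Cnr^{d+2\beta_\alpha}\}\qquad(r<r_0).$$

Summing over dyadic $r$ gives $\int\ell_n^{-d}\le Cn^{d/(2\beta_\alpha+d)}$, and Theorem 1 gives the upper bound.

For the lower bound, $f\equiv1$ gives $cn^{-2\beta/(2\beta+d)}$ in (3.1). Next put $r=C_1n^{-1/(d+2\alpha s)}$ and $k=\lceil r^{-s}\rceil$, and take

$$q(x)=\sqrt{1-a^2/2}+a\sin(2\pi kx_1),\qquad a=\min\{1/2,A/(2\pi)\}\,k^{-\alpha}.$$

Then $q^2\in\mathscr F_\alpha(A)$ takes values in $[1/6,3]$. If $r\le r_0$, translating the first coordinate by $1/(2k)$ shows that $\Omega(x,r)\ge cr^{d+2\alpha s}$, which exceeds $1/n$ for large $C_1$. Hence $\ell_n\le r$ everywhere, and this is trivially true if $r>r_0$. Theorem 1 gives

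$$\mathcal H_n(q^2)\ge cn^{-2\alpha s/(2\alpha s+d)}.\qquad\Box$$

### 4.4 Proof of Theorem 2

Put $r=\epsilon_n^{1/s}$. Lemma 2 with $\ell\equiv r$ gives $\gamma_1,\dots,\gamma_N\in\Gamma_R$, with $\log N\le Cr^{-d}$, that approximate every member of $\Gamma_R$ uniformly within $\epsilon_n$. For $Q_i=(\gamma_i)_\#\mu$, the obvious coupling gives

$$\min_iW_p(Q_i,P)\le\inf_{\gamma\in\Gamma_R}W_p(\gamma_\#\mu,P)+\epsilon_n.$$

Apply Proposition 1 with $2^{-J}\le r<2^{1-J}$, and set $\hat\gamma=\gamma_{\hat\jmath}$. Its last two terms are at most

$$Cn^{-1/2}\sum_{l=0}^J2^{l(d/2-p)}.$$

If $d>2p$, then $r=n^{-1/(2p\beta+d)}$, and this is at most $Cn^{-1/2}r^{p-d/2}=C\epsilon_n^p$. It is at most $Cn^{-1/2}\log n$ if $d=2p$, and at most $Cn^{-1/2}$ if $d<2p$. Jensen's inequality completes the proof. $\Box$

### 4.5 Chains and Snowflakes

We place the initial mass on $M$ chains of points. A warping may advance each chain by one step. For an integer $K\ge2$, use the weights

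$$w_k=\frac2K\sin^2\frac{\pi k}K,\qquad0\le k\le K.$$

They satisfy $w_0=w_K=0$ and

$$\sum_kw_k=1,\qquad\sum_{k=1}^K(\sqrt{w_k}-\sqrt{w_{k-1}})^2\le\frac{2\pi^2}{K^2}. \tag{4.5}$$

**Lemma 4.** *Let $MK^2\ge80n$. Suppose that numbers $a_0\le\dots\le a_K$, points $y_{jk}$ ($1\le j\le M$, $0\le k\le K$), points $z_{jk}$ ($k<K$) and warpings $\gamma_\omega\in\Gamma_R$ ($\omega\in\{0,1\}^M$) satisfy:*

*(i) $|y_{jk}-y_{jl}|^p\ge|a_k-a_l|$, and $|y_{jk}-y_{j'l}|^p\ge a_K-a_0$ for $j\ne j'$;*

*(ii) near $z_{jk}$, the map $\gamma_\omega$ is a $C^\infty$ local diffeomorphism that depends only on $\omega_j$, and $\gamma_\omega(z_{jk})=y_{j,k+\omega_j}$.*

*Put $\delta^p=\sum_{k<K}w_k(a_{k+1}-a_k)$. Then there is a strictly positive $C^\infty$ density $f$ whose minimax $W_p$ risk over $\{(\gamma_\omega)_\#f\}$ is at least $\delta/16$.*

**Proof:** We may assume $\delta>0$. Let $P_\omega$ put mass $w_k/M$ at $y_{j,k+\omega_j}$, for each $j$ and $k<K$. Given $\omega,\omega'$, define

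$$\varphi(y_{jk})=(\omega_j-\omega'_j)\{a_k-(a_0+a_K)/2\}.$$

By (i), this is well defined and satisfies $|\varphi(y)-\varphi(y')|\le|y-y'|^p$ on the set of all $y_{jk}$. Integrating against any coupling gives

$$W_p^p(P_\omega,P_{\omega'})\ge\int\varphi\,d(P_\omega-P_{\omega'})=\delta^pH(\omega,\omega')/M. \tag{4.6}$$

Next we replace the atoms by smooth densities. Let $\nu_{j0}$ be a smooth density supported very near $y_{j0}$. Recursively, let $\mu_{jk}$ be the density near $z_{jk}$ that $\gamma_{(0,\dots,0)}$ sends to $\nu_{jk}$, and let $\nu_{j,k+1}$ be its image under $\gamma_{(1,\dots,1)}$. By (ii), these finitely many steps are possible when the first supports are small enough, and $(\gamma_\omega)_\#\mu_{jk}=\nu_{j,k+\omega_j}$. For small $\vartheta>0$, set

$$f=\vartheta+\frac{1-\vartheta}M\sum_{j}\sum_{k<K}w_k\,\mu_{jk}.$$

Squared Hellinger distance is jointly convex and does not increase under the Markov kernel $(j,k)\mapsto\nu_{jk}$. For neighboring $\omega,\omega'$, (4.5) therefore gives

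$$h^2\big((\gamma_\omega)_\#f,(\gamma_{\omega'})_\#f\big)\le\frac{2\pi^2}{MK^2}+2\vartheta\le\frac1{4n}$$

when $\vartheta$ is small, since $8\pi^2<80$.

As $\vartheta$ and the supports shrink, $(\gamma_\omega)_\#f\to P_\omega$ in $W_p$. So (4.6) eventually holds for these laws with $\delta/2$ in place of $\delta$. Apply Lemma 1. $\Box$

Condition (i) prevents a coupling from saving cost by jumping ahead along a chain. To fit a long chain into a small ball, we use a snowflake curve. The function $\varphi$ is then a discrete version of Whitney's (1935) function that is nonconstant along an arc of critical points.

Assouad (1983, Section 4) proved that, for an integer $d'$ and $1<p<d'$, there is a curve $\Phi:[0,1]\to\mathbb R^{d'}$ with $\Phi(0)=0$ and

$$|t-t'|^{1/p}\le|\Phi(t)-\Phi(t')|\le C|t-t'|^{1/p}.$$

Given an integer $L\ge1$, let $\sigma_k$ be a lattice point nearest to $(1+\sqrt{d'})L^{1/p}\Phi(k/L)$. Then $\sigma_0=0$ and

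$$|k-l|^{1/p}\le|\sigma_k-\sigma_l|\le C|k-l|^{1/p},\qquad0\le k,l\le L. \tag{4.7}$$

The steps $\xi_k=\sigma_{k+1}-\sigma_k$ belong to a finite set $\Xi\subset\mathbb Z^{d'}$ that does not depend on $L$.

A uniformly smooth vector field cannot follow the fine turns of this path directly. We store the turns in the initial condition of a horseshoe map (Smale, 1967), which reads them out one at a time. This uses two coordinates for the horseshoe and one for a clock. The fixed-point coding below is the standard one of Aubry and Abramovici (1990).

**Lemma 5.** *Let $p=1$ or $1<p<d-3$. For each $0<\eta\le1/2$, there is a smooth vector field $V$ supported in $B(0,1)\subset\mathbb R^d$, with derivatives of each order bounded independently of $\eta$, and an integral curve $z$ in that ball such that*

$$|z(t)-z(t')|^p\ge c\,\eta^{p-1}|t-t'|\qquad\text{for }t,t'\in[0,\eta^{1-p}],\ \ |t-t'|\ge\eta. \tag{4.8}$$

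**Proof:** For $p=1$, take a straight segment traversed at speed $1/2$ and cut off the constant vector field. Otherwise, take the path (4.7) with $d'=d-3$ and $L=\lceil\eta^{1-p}\rceil$.

*Encoding the steps.* Choose disjoint closed intervals $I_\xi\subset[-1,1]$, for $\xi\in\Xi$. Fix smooth maps $g:\mathbb R\to\mathbb R$ and $G:\mathbb R\to\mathbb R^{d-3}$ such that $g$ maps each $I_\xi$ affinely onto $[-2,2]$, and $G=\xi$ on $I_\xi$. With $x_{-1}=x_L=0$, the continuous map

$$(x_k)_{0\le k<L}\longmapsto\Big((g|_{I_{\xi_k}})^{-1}(x_{k-1}+x_{k+1})\Big)_{0\le k<L}$$

sends $[-1,1]^L$ into itself. By Brouwer's theorem it has a fixed point, which satisfies

$$x_k\in I_{\xi_k},\qquad x_{k+1}=g(x_k)-x_{k-1}\qquad(0\le k<L). \tag{4.9}$$

*The flow.* Let $b_0,b_1,b_2\ge0$ be smooth functions on $\mathbb T$ with integral one. Choose their supports to be disjoint and to lie in $(1/4,3/4)$, in that order. On $\mathbb T\times\mathbb R^2\times\mathbb R^{d-3}$, consider

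$$\dot\theta=1,\qquad(\dot x,\dot y)=\frac\pi2\,b_1(\theta)(-y,x)+b_2(\theta)(g(y),0),\qquad\dot\zeta=L^{-1/p}\,b_0(\theta)\,G(x).$$

In one period, this system first adds $L^{-1/p}G(x)$ to $\zeta$. It then rotates and shears $(x,y)$ into $(g(x)-y,x)$. Start at $(0,x_0,x_{-1},0)$. By (4.9), the state at each integer time $k\le L$ is

$$(0,\ x_k,\ x_{k-1},\ L^{-1/p}\sigma_k).$$

Up to time $L$, the trajectory stays in $\mathbb T\times B$, where $B$ is a fixed closed ball in $\mathbb R^{d-1}$. Embed a neighborhood of this set as a solid torus in the unit ball of $\mathbb R^d$, and multiply the transported field by a fixed cutoff equal to one on the image of $\mathbb T\times B$. This defines $V$ and $z$. The embedding is bi-Lipschitz on $\mathbb T\times B$. The field depends on $\eta$ only through $L^{-1/p}\le1$, so its derivative bounds are uniform.

*Separation.* Let $t<t'$ and $\tau=t'-t$. Flowing backward for time at most one changes distances by a bounded factor. We may therefore assume that $t=k$ is an integer. There are three cases.

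- If $\tau\le1/4$, the clock coordinate gives $|z(t)-z(t')|^p\ge c\tau^p\ge c\eta^{p-1}\tau$.
- If $\operatorname{dist}(\tau,\mathbb Z)\ge1/4$, the clock coordinate gives $|z(t)-z(t')|\ge c$, while $\eta^{p-1}\tau\le1$.
- Otherwise, $\tau$ is within $1/4$ of an integer $i\ge1$. Then $k+i\le L$ and $\zeta(t')=L^{-1/p}\sigma_{k+i}$. By (4.7), $|\zeta(t')-\zeta(t)|^p\ge i/L\ge\eta^{p-1}\tau/4$.

This proves (4.8). $\Box$

### 4.6 Proof of Theorem 3

**The case $p\ge d/2$.** One gap suffices, as in the usual example of a disconnected support. Let $e$ be a unit vector, and let $\chi\ge0$ be smooth and supported in $B(0,1/8)$, with $\chi(0)=1$. Fix $\eta>0$ so small that $T=\mathrm{id}+\eta\chi e$ belongs to $\Gamma_{\min(R,1/2)}$.

Take $M=1$, $\gamma_0=\mathrm{id}$ and $\gamma_1=T$, and let $K$ be the smallest even integer with $K^2\ge80n$. Put $y_k=z_k=T^{k-K/2}(0)$. These points are ordered along a line in $B(0,1/8)$, with a gap of length $\eta$ after $y_{K/2}$. Lemma 4 applies with $a_k=\eta^p\,\mathbf 1\{k>K/2\}$. It gives $\delta^p=2\eta^p/K\asymp n^{-1/2}=\epsilon_n^p$.

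In the remaining cases $p<d/2$. Put

$$r=c_2\,n^{-1/(2p\beta+d)},$$

where $c_2$ is a small constant. Each construction below has $M\ge cr^{-d}$ and $K\ge cr^{-p\beta}$, so $MK^2\ge80n$ once $c_2$ is small enough.

**The cases $p=1$ and $p<d-3$.** Put $\eta=c_1r^\beta$, with $c_1$ small, and $K=\lfloor\eta^{-p}\rfloor$. Let $T$ be the time-$\eta$ map of the field in Lemma 5. The derivatives of $T-\mathrm{id}$ of orders up to $m+1$ are bounded by $C\eta$. Choose $M\asymp r^{-d}$ points $x_j$ that are $3r$-separated, and define

$$\gamma_\omega=\mathrm{id}+\sum_j\omega_j\,r\,(T-\mathrm{id})\big((\cdot-x_j)/r\big).$$

By (4.1), these maps belong to $\Gamma_{\min(R,1/2)}$ if $c_1$ is small. In particular, they are diffeomorphisms.

The points $y_{jk}=z_{jk}=x_j+r\,z(k\eta)$ satisfy condition (ii) of Lemma 4. By (4.8),

$$|y_{jk}-y_{jl}|^p\ge c_3(r\eta)^p|k-l|$$

for a constant $0<c_3\le1$. Take $a_k=c_3(r\eta)^pk$. Different chains are at distance at least $r$, and $a_K\le r^p$, so (i) holds too. Lemma 4 applies with

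$$\delta=c_3^{1/p}r\eta\asymp r^{\beta+1}\asymp\epsilon_n.$$

This completes case (a).

**The case $R\ge R_0$.** A non-injective warping can store each direction on a separate sheet, so no extra coordinates are needed. We may assume $1<p<d/2$. Take the path (4.7) with $d'=d$ and $L=K=\lceil r^{-p\beta}\rceil$.

Fix balls $B(o_\xi,\rho_0)$, $\xi\in\Xi$, with disjoint closures and $\rho_0\le1/8$. Fix a smooth $u^0$ equal to the constant $-o_\xi$ on $B(o_\xi,\rho_0)$. Thus $\mathrm{id}+u^0$ translates each of these balls onto $B(0,\rho_0)$. Set $R_0=\|u^0\|_s+1$.

Choose $M\asymp r^{-d}$ points $x_j$ that are $3r$-separated, with $B(x_j,r)\subset B(0,\rho_0)$. Let $\chi$ be smooth, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. With $\tau=c_1r^s$, define

$$y_{jk}=x_j+\tau\sigma_k,\qquad z_{jk}=o_{\xi_k}+y_{jk},$$

$$\gamma_\omega=\mathrm{id}+u^0+\sum_j\sum_{\xi\in\Xi}\omega_j\,\tau\,\xi\,\chi\big((\cdot-o_\xi-x_j)/r\big).$$

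For small $c_1$, (4.1) gives $\gamma_\omega\in\Gamma_{R_0}$, and (4.7) gives $|\tau\sigma_k|\le r/4$. Near $z_{jk}$, the map $\gamma_\omega$ is therefore the translation by $-o_{\xi_k}+\omega_j\tau\xi_k$. This proves (ii).

Condition (i) holds with $a_k=\tau^pk$, by (4.7) and because $\tau^pK\le r^p$. Lemma 4 applies with $\delta=\tau\asymp\epsilon_n$, which proves case (b). $\Box$

## References

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **111**, 429–448.

Aubry, S. and Abramovici, G. (1990). Chaotic trajectories in the standard map: the concept of anti-integrability. *Physica D* **43**, 199–219.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 285–314.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

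Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* **73**, 331–355.

Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.

Dasgupta, S., Pati, D. and Srivastava, A. (2017). A two-step geometric framework for density modeling. arXiv:1701.05656.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162**, 707–738.

Hjort, N. L. and Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882–904.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2), 3–86.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

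Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* **50**, 1519–1540.

Smale, S. (1967). Differentiable dynamical systems. *Bull. Amer. Math. Soc.* **73**, 747–817.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.* **52**; arXiv:2311.18613.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, S. and Marzouk, Y. (2022). On minimax density estimation via measure transport. arXiv:2207.10231.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* **25**, 2620–2648.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* **1**, 514–517.

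Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
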